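# A Short Termination Proof for the Verification of Monotone Threshold Automata via Error Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumeister, Eichler, Jacobs, Sakr and Völp verify threshold automata by computing a finite error graph and searching it for a path that can be executed. Their main theorem says that this method, which is sound and complete, terminates when shared variables are never decremented or reset. For automata with cycles, their proof sketch falls back on the known Presburger encoding of reachability, whose delicate part is a connectivity constraint. We make the stopping rule of the method explicit and give a short, self-contained proof that needs no such constraint. It cuts an execution at the first use of each edge of the error graph and describes everything between the cuts by counting rules. The proof covers general coverability and reachability, and yields termination whenever no cycle of the error graph contains a decrement or a reset.

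## 1 Introduction

Fault-tolerant distributed algorithms are designed for any number of participants, so their verification has to cover infinitely many systems at once. Threshold automata (TAs) [11] model the many algorithms in which a process acts after receiving enough messages of some kind. Messages are counted in shared variables, and guards compare these variables with parameters such as the number of processes. Reachability is decidable if the variables only grow [3], and undecidable if they may also decrease [12].

Baumeister et al. [4] give one method for both settings. A backward search computes a finite *error graph*, which is then unfolded breadth-first while a solver checks each of its paths. The method is sound and complete for TAs with decrements and resets. Their main theorem [4, Theorem 1] states that it terminates on TAs without them, and so decides general coverability for this class.

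The difficulty is to know when the unfolding may stop. The pseudocode in [4] leaves this open. The proof sketch first proposes not to unfold cycles. For automata whose own cycles make this insufficient, it refers to a variant of the reachability formula of Balasubramanian, Esparza and Lazić [3]. That formula and its polynomial-size version [2] underlie the simplest complete proofs of decidability known to us. They split an execution where a guard changes its value and count the rules used in each part. Counting alone admits cycles that no process can enter. Hence they must also encode a connectivity condition and prove that every count satisfying it can be executed.

In this paper, we avoid that condition by cutting the execution at different places, namely *wherever an edge of the error graph is used for the first time*. There are at most as many cuts as edges. Between two cuts, the execution only repeats rules that have already fired under the current values of the guards. Further copies of such rules are easy to schedule: a cycle is inserted at an earlier occurrence of one of its rules, and the rest is appended.

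**Contributions.** In this paper,

1. we turn this observation into three short lemmas, which also give a new proof that the reachability relation of a TA without decrements and resets has a polynomial-size existential Presburger definition (Sect. 4),
2. we prove that the algorithm of [4], with an explicit stopping rule, is sound and complete, and that it terminates if no cycle of the error graph contains a decrement or a reset; under this hypothesis a computable bound on the unfolding depth also suffices (Sect. 5),
3. we obtain the corresponding theorem of [4] for reachability from the same proof (Sect. 6).

Theorems 1 and 2 use only two outside facts: Dickson's lemma and the decidability of Presburger arithmetic. All proofs are given in Appendix A.

## 2 System Model

We use the model of [4]. A *linear formula* is an existential Presburger formula, that is, an existentially quantified Boolean combination of linear inequalities over $\mathbb N_0$. Satisfiability of linear formulas is decidable, and solutions can be computed [9].

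**Definition 1.** A *threshold automaton* $A=(L,\mathcal I,\Gamma,\Pi,\mathcal R,RC)$ consists of finite sets of locations $L$, initial locations $\mathcal I\subseteq L$, shared variables $\Gamma$, parameters $\Pi$ and rules $\mathcal R$, and a linear formula $RC$ over $\Pi$. A *rule* is a tuple $r=(\mathit{from},\mathit{to},\varphi,\mathbf{uv},\tau)$ where:

- $\mathit{from},\mathit{to}\in L$;
- $\varphi$ is a conjunction of *guards* $d\le x$ or $d>x$, with $x\in\Gamma$ and $d$ a rational affine function of the parameters;
- $\mathbf{uv}\in\mathbb Z^\Gamma$ is the update, and $\tau\subseteq\Gamma$ is the set of variables to be reset.

A rule is *monotone* if $\mathbf{uv}\ge 0$ and $\tau=\emptyset$. The automaton is *monotone* if all its rules are.

**Semantics of TA.** A *configuration* is a triple $\sigma=(\mathbf k,\mathbf g,\mathbf p)\in\mathbb N_0^L\times\mathbb N_0^\Gamma\times\mathbb N_0^\Pi$ with $\mathbf p\models RC$. The counter $\mathbf k[l]$ is the number of processes in $l$, and $l$ is *occupied* if $\mathbf k[l]\geq1$. A given affine function $N(\mathbf p)$ fixes the number of processes. A configuration is *initial* if $\mathbf g=0$ and there are $N(\mathbf p)$ processes, all in $\mathcal I$.

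Let $\mathbf u_l$ be the unit vector of location $l$. Two configurations form a *transition* $\sigma\xrightarrow{r}\sigma'$ if:

- in $\sigma$, the location $r.\mathit{from}$ is occupied and $r.\varphi$ holds;
- $\sigma'.\mathbf k=\sigma.\mathbf k-\mathbf u_{r.\mathit{from}}+\mathbf u_{r.\mathit{to}}$ and $\sigma'.\mathbf p=\sigma.\mathbf p$;
- $\sigma'.\mathbf g$ is $\sigma.\mathbf g+r.\mathbf{uv}$ with the entries in $r.\tau$ set to $0$.

A *path* is a finite, possibly empty, sequence of consecutive transitions. It may start in any configuration.

A monotone rule $r$ adds the vector $\delta(r)=(\mathbf u_{r.\mathit{to}}-\mathbf u_{r.\mathit{from}},\,r.\mathbf{uv},\,0)$ to the configuration. We extend $\delta$ additively to sequences and multisets of rules.

**Contexts.** The *context* $\omega(\sigma)$ is the set of guards of $A$ that hold in $\sigma$. Once the parameters are fixed, a guard compares one variable with one number. Hence, for configurations with the same parameters,

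$$\sigma.\mathbf g\le\sigma'.\mathbf g\le\sigma''.\mathbf g\ \text{ and }\ \omega(\sigma)=\omega(\sigma'')\quad\Longrightarrow\quad\omega(\sigma')=\omega(\sigma).\tag{$*$}$$

A transition is *steady* if its rule is monotone and it preserves the context. A path is *steady* if all its transitions are.

### 2.1 Abstract Threshold Automata

We fix an *abstraction*, which consists of:

- a finite set $D$ and a map $\alpha$ from configurations to $D$, such that $\alpha(\sigma)$ determines $\omega(\sigma)$ and each set $\alpha^{-1}(a)$ is given by a linear formula;
- a set $D_0\subseteq D$ that contains $\alpha(\sigma)$ for every initial $\sigma$;
- for each rule $r$, a relation $\to_r$ on $D$ such that $\sigma\xrightarrow{r}\sigma'$ implies $\alpha(\sigma)\to_r\alpha(\sigma')$.

In [4], $\alpha$ is the parametric interval abstraction [10], which records the interval between consecutive thresholds in which each variable lies. Each ordering of the thresholds is treated separately, which amounts to strengthening $RC$. The relation $\to_r$ is spelled out there for updates $0$ and $\pm1$; in general it must allow every interval that the update can reach. We use only the three properties above. Every TA has an abstraction, for instance $\alpha=\omega$ with $D_0=D$ and all pairs related.

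An *abstract configuration* is a pair in $\mathbb N_0^L\times D$. We write $\bar\sigma=(\sigma.\mathbf k,\alpha(\sigma))$, and $(\mathbf k,a)\lesssim(\mathbf k',a')$ if $\mathbf k\le\mathbf k'$ and $a=a'$.

## 3 Specifications

A specification defines a set of *error configurations*. An *error path* leads from an initial configuration to an error configuration, and the task is to decide whether one exists.

**Definition 2.** A *general coverability specification* is a finite set $ERR$ of abstract configurations. Here $\sigma$ is an error configuration if $v\lesssim\bar\sigma$ for some $v\in ERR$.

To ask whether some vector in a finite set $B\subseteq\mathbb N_0^L$ can be covered, take $ERR=B\times D$.

**Definition 3.** A *reachability specification* is a pair $(L_{=0},L_{>0})$ of sets of locations. Here $\sigma$ is an error configuration if all locations in $L_{>0}$ and none in $L_{=0}$ are occupied.

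In both cases, the error configurations are given by a linear formula.

## 4 Paths vs Accelerated Paths

### 4.1 Repeating Rules

A steady path can absorb further copies of its own rules. It suffices to check the last configuration.

**Lemma 1 (Insertion).** *Let $\rho$ be a steady path from $\sigma$ to $\sigma'$, and let $y$ be a multiset of rules that occur in $\rho$. Suppose that $\sigma''=\sigma'+\delta(y)$ is a configuration and $\omega(\sigma'')=\omega(\sigma')$. Then there is a steady path from $\sigma$ to $\sigma''$ whose multiset of rules is that of $\rho$ plus $y$.*

We therefore let each transition be followed by any number of repetitions of the rules seen since the last non-steady transition.

**Definition 4.** An *accelerated path* of length $m$ from $\sigma_0$ to $\sigma_m$ consists of configurations $\sigma_0,\sigma_1',\sigma_1,\dots,\sigma_m',\sigma_m$, rules $r_1,\dots,r_m$ and multisets $y_1,\dots,y_m\in\mathbb N_0^{\mathcal R}$ such that, for $1\le i\le m$:

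- **(A1)** $\sigma_{i-1}\xrightarrow{r_i}\sigma_i'$ is a transition;
- **(A2)** $\sigma_i=\sigma_i'+\delta(y_i)$ and $\omega(\sigma_i)=\omega(\sigma_i')$;
- **(A3)** $y_i$ contains only rules from $S_i$. Here $S_0=\emptyset$, and $S_i=S_{i-1}\cup\{r_i\}$ if the transition in (A1) is steady, and $S_i=\emptyset$ otherwise.

Encode the choice of $r_i$ and membership in $S_i$ by $0/1$ variables. Then (A1)–(A3) are Boolean combinations of linear inequalities. So the accelerated paths of length at most $m$ are described by a linear formula of size polynomial in $m$ and the size of $A$. Let $\Phi_m$ be this formula with the added conditions that the first configuration is initial and the last is an error configuration.

**Example 1.** Take locations $l_0$ (initial), $l_1$, $l_2$, a constant $K\ge2$, and the rules

- $r_1\colon l_0\to l_1$, which increments $x$,
- $r_2\colon l_1\to l_0$,
- $r_3\colon l_0\to l_2$, with guard $K\le x$.

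A single process needs $2K+1$ transitions to reach $l_2$. An accelerated path needs only the five transitions $r_1,r_2,r_1,r_2,r_3$, where $y_2$ holds $K-2$ copies each of $r_1$ and $r_2$, and the other $y_i$ are empty.

**Lemma 2.** *If there is an accelerated path from $\sigma_0$ to $\sigma_m$ with multisets $y_1,\dots,y_m$, then there is a path from $\sigma_0$ to $\sigma_m$ of length $m+\sum_i|y_i|$.*

### 4.2 Cutting at First Occurrences

We speak of *walks* in graphs, to distinguish them from paths of configurations. A *cycle* is a nonempty closed walk.

**Definition 5.** A *context graph* is a finite directed graph whose edges $(v,r,v')$ are labeled by rules. For each vertex $v$, a linear formula specifies the configurations that *match* $v$, and these all have the same context. A path $\sigma_0\xrightarrow{r_1}\cdots\xrightarrow{r_n}\sigma_n$ *follows* a walk $v_0\xrightarrow{r_1}\cdots\xrightarrow{r_n}v_n$ if each $\sigma_i$ matches $v_i$.

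**Lemma 3 (First occurrences).** *Let $G$ be a context graph in which every rule on a cycle is monotone. If a path from $\sigma$ to $\sigma'$ follows a walk of $G$ with $m$ distinct edges, then there is an accelerated path of length $m$ from $\sigma$ to $\sigma'$.*

Lemmas 2 and 3 already give decidability for monotone automata.

**Corollary 1.** *Let $A$ be monotone with $h$ guards. There is a path from $\sigma$ to $\sigma'$ if and only if there is an accelerated path from $\sigma$ to $\sigma'$ of length at most $(h+1)|\mathcal R|+h$. In particular, the reachability relation of $A$ is defined by a linear formula of polynomial size.*

## 5 Checking General Parameterized Coverability

### 5.1 Error Graphs

**Definition 6.** An *error graph* is a context graph with sets of *initial* and *final* vertices, such that every error path follows some walk from an initial to a final vertex. Such a walk is *non-spurious* if an error path follows it.

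Whether a given walk is non-spurious is a linear formula in the configurations along it.

**Backward search.** Start with the vertex set $V=ERR$. Process each vertex $v'=(\mathbf k',a')$ once, including the vertices added later. For every rule $r$ and every $a$ with $a\to_r a'$, form the candidate

$$c=\big(\max(\mathbf k'-\mathbf u_{r.\mathit{to}},\,0)+\mathbf u_{r.\mathit{from}},\ a\big),$$

where the maximum is componentwise. If no $v\in V$ satisfies $v\lesssim c$, add $c$ to $V$. Then add the edge $(v,r,v')$ for every $v\in V$ with $v\lesssim c$.

A configuration $\sigma$ matches $v$ if $v\lesssim\bar\sigma$. The final vertices are those in $ERR$. A vertex $(\mathbf k,a)$ is initial if $\mathbf k$ vanishes outside $\mathcal I$ and $a\in D_0$. At the end, delete the vertices that cannot be reached from an initial vertex.

The search in [4] proceeds level by level and keeps the minimal candidates of each level. This corresponds to treating smaller candidates first. Our argument works for every order.

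**Lemma 4.** *For every TA and every general coverability specification, the backward search terminates and returns an error graph.*

### 5.2 The Algorithm

> **Algorithm 1.** General Parameterized Coverability Checking
>
> 1. Compute $G$ by the backward search. Let $m$ be its number of edges.
> 2. If every rule on a cycle of $G$ is monotone and $\Phi_m$ is unsatisfiable, return "safe".
> 3. For $n=0,1,2,\dots$:
>    - (a) If no walk with $n$ edges starts in an initial vertex, return "safe".
>    - (b) If some walk with $n$ edges from an initial to a final vertex is non-spurious, return an error path that follows it.

Steps 1 and 3 are the search and the unfolding of [4]. Step 2 is the stopping rule, and it replaces the one sketched in their proof.

The query in [4] for step 3(b) is more permissive, since it also lets each rule of the walk be repeated. This does not affect the proof. We need only that the query returns nothing but error paths and accepts every non-spurious walk.

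**Example 2.** Some stopping rule is necessary. In Example 1, let $N=1$ and ask for two processes in $l_2$. There is no error path. The interval abstraction ignores $N$, so $G$ is the same as for $N=2$. In that system, $(r_1r_2)^j r_3r_3$ gives an error path for every $j\ge K$. Thus $G$ has arbitrarily long walks from an initial vertex, and step 3 alone would run forever.

### 5.3 Correctness

The following theorem contains Theorem 1 of [4], the soundness and completeness statements that precede it, and the further termination conditions stated after it.

**Theorem 1.** *For every TA and every general coverability specification, Algorithm 1 has the following properties.*

1. *(Soundness) Every path that it returns is an error path.*
2. *(Completeness) If an error path exists, it returns one.*
3. *(Termination) It terminates if no cycle of $G$ contains a rule with a decrement or a reset. In particular, it decides general coverability for all monotone TAs.*

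One may prefer to keep the queries of [4] and add no new one. For this purpose only, we use the small-solution theorem of integer programming [15] in its standard form for linear formulas [9]. It provides a fixed polynomial $q$ such that every satisfiable linear formula of size $s$ has a solution in which all variables, including the quantified ones, are at most $2^{q(s)}$.

**Corollary 2.** *Suppose that every rule on a cycle of $G$ is monotone, and let $s$ be the size of $\Phi_m$. Then Algorithm 1 remains a decision procedure if step 2 is removed and step 3 returns "safe" as soon as $n>m\,(1+|\mathcal R|\,2^{q(s)})$.*

## 6 Reachability via (0,1)-Abstraction

For reachability specifications, [4] records only which locations are occupied. The vertices are now the pairs $(Z,a)$ with $Z\subseteq L$ and $a\in D$. A configuration $\sigma$ matches $(Z,a)$ if $Z$ is its set of occupied locations and $\alpha(\sigma)=a$. There is an edge labeled $r$ from $(Z,a)$ to $(Z',a')$ if $r.\mathit{from}\in Z$, $a\to_r a'$, and

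$$Z'=Z\cup\{r.\mathit{to}\}\quad\text{or}\quad Z'=(Z\setminus\{r.\mathit{from}\})\cup\{r.\mathit{to}\}.$$

A vertex is initial if $Z\subseteq\mathcal I$ and $a\in D_0$. It is final if $L_{>0}\subseteq Z$ and $Z\cap L_{=0}=\emptyset$. Keep only the vertices that lie on a walk from an initial to a final vertex. The *parameterized reachability algorithm* (PRA) is Algorithm 1 with this graph as $G$.

**Theorem 2.** *For every TA and every reachability specification, PRA is sound and complete. It terminates if no cycle of its graph contains a rule with a decrement or a reset, and in particular for all monotone TAs.*

## 7 Related Work

Konnov, Veith and Widder [11] introduced threshold automata and proved a diameter bound for automata whose cycles do not update shared variables. Contexts and steady paths come from this line of work. Kukovec, Konnov and Widder [12] studied more liberal variants and showed undecidability with increments and decrements.

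The algorithms and the statements of Theorems 1 and 2 are due to Baumeister et al. [4]. Their proof sketch already observes that, without decrements and resets, the abstract values are constant along a cycle of the error graph. The claim in our proof of Lemma 3 is a precise form of this observation. Lemma 4 is the standard backward argument for well-structured systems [1, 8].

The closest complete proof is that of Balasubramanian, Esparza and Lazić [3]. They characterize steady paths by counting equations together with a connectivity condition: every used rule must be linked to an initially occupied location by a chain of used rules. This parallels Esparza's characterization for communication-free Petri nets [7]. Their formula has exponential size, and Balasubramanian [2, Theorem 4.2] later gave a polynomial one. The approach is also the basis of the SMT procedures in [5, 6].

Corollary 1 reproves these definability results. Our formula has no connectivity condition, and our proof has none to maintain. Its invariant, that each rule still to be scheduled already occurs in the path, is preserved trivially. The same cuts also deal with changes of context and with decrements and resets outside cycles. The price is a longer formula, with about $|\mathcal R|$ blocks per context instead of one. We make no claim about solver performance.

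Inserting cycles into a short path is a classical idea, familiar from Euler tours and Parikh's theorem [16]. It also underlies the normal forms for Parikh images in [17] and the canonical firing sequences of Mayr and Weihmann [14], and it is related to flatness results for counter systems [13]. Lemma 1 is an instance of this idea. Our contribution is to combine it with cuts at the first occurrences of edges of the error graph.

## 8 Conclusion

We have given a short proof that the error-graph method of [4], with an explicit stopping rule, decides general coverability and reachability whenever no cycle of the error graph contains a decrement or a reset. This includes all monotone threshold automata, with arbitrary cycles and increments. For other automata, the method still finds an error path whenever there is one, but it need not terminate on safe inputs.

## A Proofs

**Proof of Lemma 1.** All rules involved are monotone. We first ignore guards. Call a sequence of rules *legal* if, started from $\sigma.\mathbf k$, each rule leaves an occupied location.

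Let $w$ be the rule sequence of $\rho$. We move rules from $y$ into $w$ while keeping three properties: $w$ is legal, every rule of $y$ occurs in $w$, and $\sigma+\delta(w)+\delta(y)=\sigma''$. While $y$ is nonempty, view its rules as edges between locations.

- *They contain a simple cycle $r_1\cdots r_j$, possibly a self-loop.* Insert it into $w$ just before an occurrence of $r_1$. There $r_1.\mathit{from}$ is occupied, so one process can go around the cycle. This restores the counters, so the rest of $w$ stays legal.
- *They contain no cycle.* Then some rule $r$ of $y$ leaves a location $l$ that no rule of $y$ enters. So $\delta(y)$ is negative at $l$. Since $\sigma''.\mathbf k[l]\ge0$, the location $l$ is occupied after $w$. Append $r$ to $w$.

In both cases, remove the added rules from $y$. The three properties are preserved, and eventually $y$ is empty.

Along the resulting $w$, the shared variables grow from $\sigma.\mathbf g$ to $\sigma''.\mathbf g$. Since $\omega(\sigma)=\omega(\sigma')=\omega(\sigma'')$, the context is constant by $(*)$. Every rule of $w$ occurs in $\rho$, so its guards hold in this context. Hence $w$ gives the required steady path. ∎

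**Proof of Lemma 2.** We show by induction that there is a path from $\sigma_0$ to $\sigma_i$, of length $i+\sum_{j\le i}|y_j|$, with a steady suffix that contains all rules of $S_i$. For $i=0$, take the empty path. For $i>0$, append the transition (A1) to the path for $i-1$.

If this transition is not steady, then $S_i$ and $y_i$ are empty and $\sigma_i=\sigma_i'$, so the empty suffix will do. If it is steady, the extended suffix is steady and contains all rules of $S_i$. By (A2) and (A3), Lemma 1 applies to this suffix and $y_i$. Replace the suffix by the path that the lemma provides. ∎

**Proof of Lemma 3.** Let the path have configurations $\gamma_0,\dots,\gamma_n$, and let its $t$-th transition, from $\gamma_{t-1}$ to $\gamma_t$, follow the edge $e_t$.

*Claim. If $e_s=e_t$ and $s<t$, then the transitions $s,\dots,t$ are steady.*

The walk $e_s\cdots e_{t-1}$ is a cycle and $e_t=e_s$, so all these transitions have monotone rules. The configurations $\gamma_{s-1}$ and $\gamma_{t-1}$ match the same vertex. By $(*)$, all of $\gamma_{s-1},\dots,\gamma_{t-1}$ therefore have the same context. This list includes $\gamma_s$, and $\gamma_t$ matches the same vertex as $\gamma_s$. This proves the claim.

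Mark each transition whose edge has not been used before. Exactly $m$ transitions are marked, including the first if $n>0$. Take the marked transitions as those of (A1). Let $y_i$ collect the rules of the unmarked transitions after the $i$-th mark, up to the next mark or the end of the path. By the claim, unmarked transitions are steady, which gives (A2).

For (A3), consider a transition $t$ counted in $y_i$. The first use of $e_t$ is the $j$-th marked transition for some $j\le i$. By the claim, all transitions from there up to $t$ are steady. So the rule of $e_t$ belongs to $S_j$, and $S_j\subseteq S_{j+1}\subseteq\dots\subseteq S_i$. ∎

**Proof of Corollary 1.** Lemma 2 gives one direction. For the other, take the context graph whose vertices are the contexts, with all possible edges. A path follows the walk of its own contexts. Each guard changes its value at most once, so at most $h$ transitions change the context. The others use at most $|\mathcal R|$ distinct edges in each of at most $h+1$ contexts. Apply Lemma 3. ∎

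**Proof of Lemma 4.** Dickson's lemma says that every infinite sequence in $\mathbb N_0^L$ has indices $i<j$ with $\mathbf k_i\le\mathbf k_j$. As $D$ is finite, the same holds for $\lesssim$. A vertex is added only if no earlier vertex is below it, so finitely many are added. Each has finitely many candidates, so the search terminates. The result is a context graph, because matching $(\mathbf k,a)$ implies $\alpha(\sigma)=a$.

Let $\sigma_0\xrightarrow{r_1}\cdots\xrightarrow{r_n}\sigma_n$ be an error path. We build a walk backwards, starting from some $v_n\in ERR$ with $v_n\lesssim\bar\sigma_n$. Suppose that $v_i=(\mathbf k',\alpha(\sigma_i))\lesssim\bar\sigma_i$ is a vertex and $i\ge1$. The vector

$$\sigma_{i-1}.\mathbf k-\mathbf u_{r_i.\mathit{from}}=\sigma_i.\mathbf k-\mathbf u_{r_i.\mathit{to}}$$

is nonnegative and at least $\mathbf k'-\mathbf u_{r_i.\mathit{to}}$. So the candidate $c$ for $v_i$, $r_i$ and $a=\alpha(\sigma_{i-1})$ satisfies $c\lesssim\bar\sigma_{i-1}$. The search has added an edge $(v_{i-1},r_i,v_i)$ with $v_{i-1}\lesssim c$, and hence $v_{i-1}\lesssim\bar\sigma_{i-1}$.

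Finally, $v_0\lesssim\bar\sigma_0$ shows that $v_0$ is initial. In particular, no vertex of the walk is deleted. ∎

**Proof of Theorem 1.** By Lemma 4, step 1 terminates with an error graph. Each test in steps 2 and 3 is decidable. Soundness holds by the definition of step 3(b).

Suppose there is an error path, say of length $n$. It follows a walk of $G$ from an initial to a final vertex. If every rule on a cycle is monotone, then $\Phi_m$ is satisfiable by Lemma 3. So step 2 does not return in any case. The prefixes of the walk keep step 3(a) from returning in rounds $0,\dots,n$. Hence step 3(b) returns an error path by round $n$. This proves completeness, and termination whenever an error path exists.

If there is no error path, then $\Phi_m$ is unsatisfiable by Lemma 2. Under the hypothesis of item 3, step 2 then returns "safe". ∎

**Proof of Corollary 2.** If an error path exists, then $\Phi_m$ is satisfiable by Lemma 3. So it has a solution in which all entries of the $y_i$ are at most $2^{q(s)}$. Lemma 2 turns this solution into an error path of length at most $m(1+|\mathcal R|\,2^{q(s)})$. As in the proof of Theorem 1, step 3 returns an error path within that many rounds. ∎

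**Proof of Theorem 2.** The graph of Sect. 6 is a finite context graph, and each configuration matches exactly one pair $(Z,a)$. Along an error path, these pairs form a walk from an initial to a final vertex. So it is an error graph. The proof of Theorem 1 uses nothing else about $G$. ∎
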